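# Cyclic kd-trees with Sampled Splitters: Tight Range Query Bounds for Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast kd-tree constructions cut each node at the median of a random sample. We ask how large the sample must be if range queries are to remain efficient on *every* input. We consider trees in a fixed dimension $D\ge2$ that cycle through the dimensions and draw a fresh sample of $s$ points at each node with more than $s$ points. It was known that $s=\Theta(\log^3 n)$ preserves the classic $O(n^{1-1/D})$ query bound, and that on uniformly distributed points sampling adds $\Theta(1/s)$ to the exponent.

We prove that, as $s\to\infty$, the worst-case exponent is
$$1-\frac1D+\frac{c_D+o(1)}{\sqrt s\,\ln s},\qquad c_D=\sqrt{\frac8\pi}\cdot\frac{D-1}{D^2}.$$
The upper bound holds with high probability for all queries at once. The lower bound holds in expectation for an input and a query fixed before any sample is drawn. Hence, for $s=s(n)\to\infty$, the classic bound holds in expectation on every input if and only if $s=\Omega((\log n/\log\log n)^2)$. This is fewer than the $\Theta(\log^2 n)$ samples needed for height $\log_2 n+O(1)$.

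## 1 Introduction

The kd-tree [2] is a standard index for points in $D$ dimensions. If it cycles through the dimensions and cuts at exact medians, then counting the points in an axis-parallel box visits $O(n^{1-1/D})$ nodes [12]. This guarantee makes no assumption on the data.

Finding exact medians takes extra passes over the input. The Pkd-tree of Men, Shen, Gu and Sun [13] therefore takes its splitters from random samples. Men et al. obtain their query guarantee from the tree height, as do Blelloch et al. [3]: with $\Omega(\log^3 n)$ samples per splitter the height is $\log_2 n+O(1)$, and the classic bound follows. Their construction and update bounds are stated for $\Theta(\log n)$ samples.

Average-case analysis suggests that this smaller sample might be enough. For uniform points and a random partial match query, medians of $s$ points raise the exponent by only $\Theta(1/s)$ [7], and $n^{1/s}$ is constant when $s=\log n$. To our knowledge, the cost of such splitters on arbitrary inputs has not been determined.

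**In this paper, we determine how much large samples add to the worst-case query exponent of cyclic kd-trees, including the leading constant.** The answer lies strictly between the average-case value and the bound given by the height. Table 1 summarizes the results.

| Quantity | Earlier work | This paper |
|---|---|---|
| Query exponent minus $(1-1/D)$ | $\Theta(1/s)$ on uniform data [7] | $(c_D+o(1))/(\sqrt s\ln s)$ on worst-case data |
| Samples for query cost $O(n^{1-1/D})$ on every input | $O(\log^3 n)$ [3, 13] | $\Theta((\log n/\log\log n)^2)$ |
| Samples for height $\log_2 n+O(1)$ | $O(\log^3 n)$ [3, 13] | $\Theta(\log^2 n)$ |

**Table 1: Cyclic kd-trees with $s\to\infty$ samples per splitter.** Our upper bounds hold with high probability, and our lower bounds hold in expectation.

**Upper Bound.** Consider one bounding hyperplane of the query. At a cut parallel to it, the hyperplane enters one child, whose size has a relative error of order $1/\sqrt s$. Usually this error has mean almost zero. The exception is a node that the hyperplane splits almost evenly, where it tends to enter the *larger* child.

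In that case the cut also lands very close to the hyperplane. About $\frac12\log_2 s$ cycles through the dimensions must then pass before the two sides are even again. In Sec. 4, we capture this trade-off with a potential function.

**Lower Bound.** To match the upper bound, an input must restore an even split almost as early as possible, again and again. It must do so on almost every branch and without knowing the samples. In Sec. 5, we achieve this with points on slanted segments that accumulate at the hyperplane. The segments repeatedly erase earlier sampling errors.

**Scope.** We analyze the cyclic rule with a fresh sample at each node, which corresponds to skeleton height $\lambda=1$ in [13]. We make no claim about their widest-dimension rule or about samples shared between levels. Our results require sufficiently large $s$, and we do not give numerical bounds for a particular sample size.

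## 2 Preliminaries

We write $\log$ for $\log_2$. Throughout, $D\ge2$ is fixed, and $s$ is odd and sufficiently large. Hidden constants, and the meaning of "sufficiently large", may depend on $D$ and on the parameters $\eta$ and $c$ below. They never depend on $n$ or the input. The term $o(1)$ refers to $s\to\infty$. *With high probability* (*whp*) means with probability at least $1-n^{-c}$ for any chosen constant $c$. We set
$$\beta=1-\frac1D,\qquad \kappa=\frac{c_D}{\sqrt s\,\ln s},\qquad L=\frac12\log s .$$

**The Sampled kd-tree.** The input is a set $P$ of $n$ points with distinct coordinates in each dimension. A node at depth $k$ cuts dimension $1+(k\bmod D)$.

A node with $m>s$ points is *sampled*. It draws $s$ of its points uniformly with replacement and sends the points below the sample median to the left child. If there are none, it sends its smallest point left. The topmost nodes with at most $s$ points are *base nodes*. Their subtrees use exact medians, down to leaves with one point.

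Each cut passes through the first point of the right child. The cells are half-open boxes, and the cut belongs to the right cell.

**Range Queries.** The *cost* of a closed box $Q$ is the number of nodes visited by the standard range count. This search descends from a node when its cell meets $Q$ and is not contained in $Q$.

For an axis-parallel hyperplane $H$, a node is *crossed* if its cell meets $H$. Let $X(H)$ be the number of crossed nodes. The cost of $Q$ is at most $1+2\sum_H X(H)$, summed over its $2D$ bounding hyperplanes.

A cut is either *parallel* or *transverse* to $H$. A crossed node has one crossed child in the first case and two in the second. Among the first $k$ levels, $\beta k\pm1$ are transverse.

**The Sample Median.** Let $S$ be the median of $s$ independent uniform variables on $[0,1]$. A sampled node sends $\ell=\max(1,\lceil mS\rceil-1)$ points left, with an independent copy of $S$ for each node. Thus $|\ell/m-S|\le1/m<1/s$. We use three standard facts.

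- **(S1)** $S$ is symmetric about $1/2$. Hoeffding's inequality gives $\Pr[|S-\frac12|\ge x]\le2e^{-2sx^2}$, and Markov's inequality gives $\Pr[S<x]\le2x$.
- **(S2)** The density of $S$ is $O(\sqrt s)$.
- **(S3)** $g:=\mathbb E|2S-1|=(1+o(1))\sqrt{2/(\pi s)}$, by (S1) and the central limit theorem for the median.

In particular,
$$\kappa=(1+o(1))\frac{2\beta g}{D\ln s}.\tag{1}$$

## 3 Subtree Sizes and Tree Height

We begin with two lemmas that are used in the later sections. They also give the tree height.

**Lemma 3.1 (Subtree sizes).** *Whp, every sampled node or base node at depth $k$ has at most $n2^{-k}E_k$ points, where $E_k=\exp\big(C\sqrt{k(k+\ln n)/s}\big)$ for a constant $C$.*

*Proof.* Fix a sequence of $k\ge1$ left and right turns. If it leads to such a node, the size is at most $n\prod_{j\le k}(S_j+1/s)$ for independent copies $S_j$ of $S$. This is at most
$$n2^{-k}\exp\Big(2k/s+\sum_{j\le k}(2S_j-1)\Big).$$
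By (S1), the sum is centered and sub-Gaussian, with variance proxy $O(k/s)$. It is therefore $O(\sqrt{k(k+\ln n)/s})$ except with probability $4^{-k}n^{-c}$. A union bound over the $2^k$ sequences and all $k$ proves the lemma. ∎

Now consider a root-to-leaf path chosen top-down. The choice at a node may depend on its cut and on extra coins, but not on lower cuts. Suppose the path reaches a base node at depth $\tau$. For $k<\tau$, let $F_k$ be the fraction of points kept at depth $k$. Let $\delta_k$ be the expectation of $2F_k-1$ given all earlier cuts and choices.

**Lemma 3.2 (Path depth).** *We have $\mathbb E\tau=O(\log n)$. The expected depth of the leaf is at least*
$$\log n-1+\frac1{\ln2}\,\mathbb E\sum_{k<\tau}\big(\delta_k-O(1/s)\big).$$

*Proof.* The conditional mean of $F_k$ is at most $(1+g)/2+1/s\le3/4$. Hence $\Pr[\tau>k]\le n(3/4)^k$, which gives the first claim.

If the base node has $m$ points, the leaf has depth at least
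$$\tau+\log m-1=\log n-1+\sum_{k<\tau}\log(2F_k).$$
When $F_k\ge1/4$, we have $\ln(2F_k)\ge(2F_k-1)-(2F_k-1)^2$, and the square has conditional mean $O(1/s)$.

The event $F_k<1/4$ has probability $e^{-\Omega(s)}$. Also $2F_k\ge\min(S,1-S)$, because both children are nonempty. By (S2) and Cauchy–Schwarz, this event contributes only $e^{-\Omega(s)}$ to the mean. So $\ln(2F_k)$ has conditional mean at least $\delta_k-O(1/s)$. Summing over $k<\tau\le n$ gives the bound. ∎

**Theorem 3.3 (Tree height).** *For sufficiently large odd $s<n$ and every input, the height is at most $\log n+O(1+(\log n)/\sqrt s)$ whp. Its expectation is at least $\log n-1+\Omega(\log(n/s)/\sqrt s)$.*

*Proof.* Under Lem. 3.1, a base node has depth $k=O(\log n)$, and its subtree has height at most $\log n-k+\log E_k+1$. This gives the upper bound.

For the lower bound, always follow the larger child. Then $\delta_k\ge g-2/s$ and $\tau\ge\log(n/s)$, and we apply Lem. 3.2. ∎

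A bound through the height thus adds $\Theta(1/\sqrt s)$ to the query exponent. We next save a factor of order $\ln s$.

## 4 Upper Bound for Range Queries

### 4.1 Potential Description

Fix $\eta\in(0,1)$ and an axis-parallel hyperplane $H$. Set
$$\rho=\beta+(1+\eta)\kappa,\qquad \gamma=(1+\eta/2)D\kappa,\qquad \varepsilon=1/\sqrt s .$$
Suppose a crossed node has $m$ points, of which $a$ lie on or before $H$. Let $v=\min(a,m-a)$. The *potential* of the node is
$$\Phi=m^{\rho-\gamma}(v+\varepsilon m)^\gamma .$$
Since $\varepsilon^\gamma\to1$, we have $m^\rho/2\le\Phi\le m^\rho$. The second factor drops when a cut lands close to $H$, and this drop pays for entering the larger child.

### 4.2 Theoretical Analysis

**Lemma 4.1 (One cut).** *Consider a crossed sampled node with potential $\Phi$. After a transverse cut, the children have total potential at most $2^{1-\rho}\Phi$. After a parallel cut, the crossed child has expected potential at most $2^{\gamma-\rho}e^{O(1/s)}\Phi$.*

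*Proof.* The function $(x,y)\mapsto x^{\rho-\gamma}y^\gamma$ is increasing and concave, because $0<\gamma<\rho<1$. At a transverse cut, the children satisfy $m_1+m_2=m$ and $v_1+v_2\le v$. Concavity gives the first claim.

At a parallel cut, the left child is crossed exactly when $\ell\ge a$. Let the crossed child have $Fm$ points, and let $v'$ be its value of $v$. Then $v'\le\min(v,|\ell-a|)$. The child's potential is $F^{\rho-\gamma}Y^\gamma\Phi$, where
$$Y=\frac{v'+\varepsilon Fm}{v+\varepsilon m}\le1 .$$
By concavity, its expectation is at most $(\mathbb EF)^{\rho-\gamma}(\mathbb EY)^\gamma\Phi$. Let $w=\varepsilon\ln s$.

Suppose first that $|a/m-\frac12|\ge w$. Which child is crossed is then known in advance, unless $|S-\frac12|\ge w-1/s$. By (S1), the exception has probability $O(1/s)$. Hence $\mathbb EF\le\frac12+O(1/s)$, and the claim follows from $Y\le1$.

Suppose now that $|a/m-\frac12|<w$. Then $v\ge m/3$ and
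$$Y\le3\big(|S-\tfrac12|+w+1/s+\varepsilon\big),$$
so $\mathbb EY=O(w)$. Also $\mathbb E[2F]\le1+g+2/s$. Therefore
$$(\mathbb EF)^{\rho-\gamma}(\mathbb EY)^\gamma\le2^{\gamma-\rho}\exp\Big((1+o(1))\beta g-\big(\tfrac12-o(1)\big)\gamma\ln s\Big).$$
By (1), $\frac12\gamma\ln s=(1+\eta/2+o(1))\beta g$. The exponential is thus at most $1$ for large $s$. ∎

**Theorem 4.2 (Query upper bound).** *Fix $\eta\in(0,1)$. For all sufficiently large odd $s$ and every input of size $n$, whp all boxes simultaneously have cost $O(n^{\beta+(1+\eta)\kappa})$.*

*Proof.* If $n\le s$, the tree uses exact medians, so assume $n>s$. Fix $H$.

We first build a supermartingale. Let $q_k$ be the factor that Lem. 4.1 gives at depth $k$. The product of $D$ consecutive factors is
$$2^{(D-1)(1-\rho)+\gamma-\rho}e^{O(1/s)}=2^{-D\eta\kappa/2}e^{O(1/s)}\le1 .$$
So there are weights $\omega_k=\Theta(1)$, periodic with period $D$, such that $q_k\omega_{k+1}\le\omega_k$.

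Expand the crossed sampled nodes one at a time, in breadth-first order. Let $W$ be the sum of $\omega_{\rm depth}\Phi$ over the current frontier of crossed nodes, including base nodes. By Lem. 4.1, $W$ is a supermartingale.

Its final value $W_\infty$ bounds $X(H)$ up to a constant. Indeed, a base node of size $m$ has $O(m^\beta)=O(\Phi)$ crossed descendants. Since every transverse cut branches, the crossed sampled nodes are at most a constant times as many as the crossed base nodes.

We next bound $W$ over the top levels. Let $k_0=\lceil A(\ln\ln n+(\ln n)/s)\rceil$ for a large constant $A$, and assume the event of Lem. 3.1. Every frontier satisfies $\sum2^{-\beta\cdot{\rm depth}}\le2$. When all depths below $k_0$ have been expanded, we therefore have $W=O(n^\rho E_{k_0})$. Here
$$\ln E_{k_0}=O\Big(\sqrt{(\ln n\ln\ln n)/s}+(\ln n)/s\Big).$$
If $s\ge\ln^2n$, this is $O(1)$. Otherwise $\ln s<2\ln\ln n$, and its ratio to $\kappa\ln n$ is
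$$O\Big((\ln\ln n)^{3/2}/\sqrt{\ln n}+(\ln s)/\sqrt s\Big)=o(1).$$
In both cases $W=O(n^{\rho+\eta\kappa})$ at this time.

We finally bound the remaining growth. For $k\ge k_0$, Lem. 3.1 bounds the node sizes by $n2^{-0.9k}$. Stop the process before expanding any node that violates this bound. At depth $k$ there are at most $2^{\beta k+1}$ expansions, and we pad to this number with steps that do nothing. Each changes $W$ by $O(n^\rho2^{-0.9\beta k})$. The squares of these bounds sum to
$$O\Big(n^{2\rho}\sum_{k\ge k_0}2^{-0.8\beta k}\Big)=O(n^{2\rho}/\ln n).$$
By Azuma's inequality, $W$ grows by $O(n^\rho)$ whp.

Hence $X(H)=O(n^{\beta+(1+2\eta)\kappa})$ whp. All cuts pass through input points, so a union bound over $D(n+1)$ hyperplanes covers every box. Replacing $\eta$ by $\eta/2$ completes the proof. ∎

## 5 Lower Bound for Range Queries

We now give an input that matches Thm. 4.2. We first analyze a continuous distribution, and then pass to $n$ points drawn from it.

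### 5.1 Input Description

Choose an integer $R\ge2$ and algebraically independent reals $\theta_1,\theta_2\in(2,3)$, with $\theta_1$ close to $2$ and $\theta_2$ close to $5/2$. Lemmas 5.1 and 5.3 will say how large and how close.

Define *levels* $1=z_0>z_1>\cdots$ by setting $z_i/z_{i+1}=\theta_2$ when $R$ divides $i$, and $z_i/z_{i+1}=\theta_1$ otherwise. We call $[z_{i+1},z_i]$ *gap* $i$. It is *wide* in the first case and *narrow* in the second.

A point from the distribution $\mu$ is drawn as follows. Choose a fair sign, an index $i$ with probability $z_i-z_{i+1}$, and a uniform $y\in[0,1]$. The first two coordinates are
$$x=\pm\big(z_{i+1}+y(z_i-z_{i+1})\big)\qquad\text{and}\qquad y .$$
The other coordinates are independent and uniform on $[0,1]$. The query is $Q=[-1,0]\times[0,1]^{D-1}$. It visits every node crossed by $H=\{x=0\}$.

**The Random Path.** We follow the crossed child at each $x$-cut, and toss a fair coin at every other cut. In the *ideal process*, each cell on this path is cut at the $S$-quantile of $\mu$ restricted to the cell. In the *exact process*, every $S$ is replaced by $1/2$.

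Cuts in dimensions $3,\dots,D$ do not change the conditional law of $(x,y)$. We therefore describe a *round* of $D$ cuts by its $x$-cut and its $y$-cut.

**States.** Let the current cell have $y$-interval $I$, and let its right boundary be $z_{i+1}+y^*(z_i-z_{i+1})$ with $y^*\in[0,1]$. Up to a common factor, the mass to the right of $H$ has density $z_i$ for $y<y^*$ and $z_{i+1}$ for $y>y^*$. We call this function on $I$ the right *profile* $f_R$, and its discontinuity the *step*. The left profile $f_L$ is defined in the same way.

The *state* is the pair $(a,b)$ of averages of $f_L$ and $f_R$ over $I$. It determines both profiles, up to rescaling $I$. Writing $u=a/(a+b)$, a round acts as follows.

- The $x$-cut replaces one side by $|S-u|(a+b)$. This side is $b$ if $S>u$, and $a$ otherwise.
- The $y$-cut divides $I$ at a quantile of $f_L+f_R$, given by a new copy of $S$. The coin selects one part.

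A side is *flat* if its profile is constant, so that its average is a level. A state is *flat* if both sides are flat, and is a *tie* if also $a=b$. The initial state $(1,1)$ is a tie. We run the exact process only from flat states with $a\neq b$, and stop it at its first tie.

The *spread* of a state is the least $j-i$ such that $a,b\in[z_j,z_i]$. It is at most $|\log(a/b)|+2$. Rounds have three useful properties.

- **(R1)** A $y$-cut keeps each side in its gap and leaves a flat side unchanged. It preserves $a\le b$, since then $f_L\le f_R$ pointwise. Any given side becomes flat for at least one outcome of the coin.
- **(R2)** From any state, a flat state is reached within two rounds with probability at least $1/8$. Let the first coin flatten the smaller side, let the next $x$-cut change the other side, and let the second coin flatten that side.
- **(R3)** The spread after a round is at most the larger of its old value and $J=2+\log(1/|S-u|)$, where $S$ belongs to the $x$-cut. It can grow only if the side changed by the $x$-cut ends up smaller than the other. Their ratio is then at most $1/|S-u|$.

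### 5.2 Theoretical Analysis

Our goal is to show that ties recur about every $L$ rounds. We first show that a tie can be reached from every flat state.

**Lemma 5.1 (Steering).** *There is an absolute constant $\xi>0$ with the following property. Suppose $\theta_1,\theta_2$ are within $\xi$ of $2,5/2$, and both quantiles of a round are within $\xi$ of $1/2$. From the flat state $\{z_i,z_j\}$ with $i<j$, some outcome of the coin leads to*

- *$\{z_{i+1},z_{i+2}\}$, if $j=i+1$ and gap $i$ is narrow;*
- *$\{z_{i+1},z_j\}$, otherwise.*

*In particular, the exact process reaches a tie with probability at least $2^{-(j-i+R)}$.*

*Proof.* By symmetry and scaling, let $a<b=1$ and $|I|=1$. First take $\theta_1=2$, $\theta_2=5/2$ and $S=1/2$. The $x$-cut gives $b'=(1-a)/2$, and total mass $(1+a)/2$.

Let $z^*$ be the level that this side should reach. The new profile equals $z^*$ except on an end interval of $I$, where it equals a neighboring level $z'$. This interval has length $q=|b'-z^*|/|z'-z^*|$. Its share of the mass is $2q(a+z')/(1+a)$. There are four cases.

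| Gap $i$ | $a$ | $z^*$ | $z'$ | $q$ | Share |
|---|---|---|---|---|---|
| narrow | $\le1/4$ | $1/2$ | $\le1/4$ | $\le2a$ | $\le2/5$ |
| narrow | $1/2$ | $1/4$ or $1/5$ | $1/2$ | $\le1/6$ | $\le2/9$ |
| wide | $\le1/5$ | $2/5$ | $1$ | $\le1/6$ | $\le1/3$ |
| wide | $2/5$ | $2/5$ | $1/5$ | $1/2$ | $3/7$ |

The share is continuous in $(a,\theta_1,\theta_2,S)$, including at $a=0$ and where $b'$ passes through $z^*$. By compactness, it stays below $1/2-\xi$ for small $\xi$. So one part of the $y$-cut avoids the end interval.

Repeating this move makes the two levels adjacent. It then moves them down together to the next wide gap, where it produces a tie. ∎

The next lemma says that small sampling errors do not disturb a tie at all.

**Lemma 5.2 (Stability).** *Start from a flat state with $a\ne b$. The exact process has $a=b$ only at a tie, so it is well defined. Suppose a given finite sequence of coins leads it to a tie. Then the same coins lead the ideal process to the same tie, provided all quantiles are sufficiently close to $1/2$.*

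The proof is algebraic and appears in Appendix A. We now show that a large spread shrinks by almost one per round.

**Lemma 5.3 (Recovery).** *For every $\eta\in(0,1/10)$, we can choose $R,\theta_1,\theta_2$ and $d_0$ so that the following holds for the exact process, and for the ideal process with large $s$. From any flat state of spread $d>d_0$, there is a stopping time with mean at most $(1+\eta)d+O(1)$. At that time, with probability at least $1-\eta$, the state is flat and has spread at most $d_0$.*

*Proof.* Let $a<b$. An *epoch* runs from one flat state to the next. An epoch that starts with spread $h$ *aborts* if an $x$-cut draws $S<h^{-2}$, or if $\lceil2\log h\rceil$ rounds pass without a flat state. We stop when an epoch aborts or ends with spread at most $d_0$.

We first bound the probability of an abort. An epoch starts with $b/a\ge2^h$. While $b/a\ge2h^2$ and $S\ge h^{-2}$, a round leaves $a$ unchanged and divides $b$ by at most $6h^2$. For large $d_0$, the ratio therefore stays above $2^{h/2}\ge 2h^2$ until the epoch ends or aborts.

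By (R1), each round ends the epoch with probability at least $1/2$, unless it aborts. So the length $\ell$ of the epoch is dominated by a geometric variable of mean $2$. With (S1), the epoch aborts with probability at most $5/h^2$.

The level of $b$ never rises from one epoch to the next. By Lem. 5.1 and (S1), it falls with probability at least $1/3$. Thus at most three epochs, in expectation, start at any given level. The total probability of an abort is at most $\sum_{h>d_0}15/h^2\le\eta$ for large $d_0$.

We now bound the time. Let $\Delta\ge0$ be the number of levels that $b$ descends in an epoch, with $\Delta=0$ after an abort. Choose $r$ with $(r+2)2^{-r}\le\eta/12$. Call $z_i$ *typical* if gaps $i,\dots,i+r$ are narrow.

Suppose an epoch starts at a typical level $z_i$. If $\theta_1=2$, $a=0$ and all quantiles are $1/2$, then $b=z_{i+k}$ after $k\le r$ rounds, for all coins. The averages after these rounds depend continuously on $\theta_1$, $a/b$ and the quantiles. Take $\theta_1$ close enough to $2$ and $d_0$ large enough. Then, with probability $1-o(1)$, $b$ is within ten percent of $z_{i+k}$ after each round $k\le r$. On this event, $\ell\le r$ implies $\Delta=\ell$. Hence
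$$\mathbb E[\ell-\Delta]\le(r+2)2^{-r}+o(1)\le\eta/6 .$$

At other levels, $\mathbb E[\ell-\Delta]\le2$. Among the $d$ levels in question, at most $(r+1)(d/R+1)$ are not typical. The values of $\Delta$ sum to at most $d$, so the expected time is at most
$$d+3d\cdot\frac\eta6+6(r+1)\Big(\frac dR+1\Big).$$
Taking $R\ge12(r+1)/\eta$ proves the lemma. ∎

**Lemma 5.4 (Time between ties).** *With the parameters of Lem. 5.3 and sufficiently large $s$, the ideal process goes from any tie to the next in at most $(1+C_0\eta)L$ expected rounds. Here $C_0$ is an absolute constant.*

*Proof.* We start with the exact process. By (R2) and Lemmas 5.3 and 5.1, its conditional probability of eventually reaching a tie is always at least a positive constant. By Lévy's zero–one law, it reaches a tie almost surely.

The levels are periodic up to scaling, so there are essentially finitely many flat states of spread $1,\dots,d_0$. Hence there is an $r_1$ such that, from each of them, the exact process reaches a tie within $r_1$ rounds with probability at least $1-\eta$. Only finitely many coin sequences are involved. By Lem. 5.2 and (S1), the ideal process does the same with probability at least $1-2\eta$ for large $s$.

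Now start the ideal process at a tie, and let $T$ be the number of rounds until the next one. Divide these rounds into *attempts* with three stages:

1. Run at least one round, and continue until the state is flat.
2. If the spread exceeds $d_0$, run until the stopping time of Lem. 5.3.
3. Unless stage 2 aborted, run $r_1$ more rounds.

Given the past, an attempt finds a tie with probability at least $1-3\eta$. So the expected number of attempts is at most $1/(1-3\eta)\le2$. Stages 1 and 3 take $O(1)$ expected rounds. Stage 2 takes at most $(1+\eta)d+O(1)$ expected rounds, where $d$ is its starting spread.

It remains to bound $d$. Put $L'=(1+\eta)L$. By (R3), $d$ is at most $L'$ plus the sum of $(J-L')^+$ over all rounds since the initial tie. By (S2), given the past,
$$\Pr[J>L'+x]=O(s^{-\eta/2}2^{-x}).$$
Each term $(J-L')^+$ therefore has conditional mean $o(1)$. Given its value, it is charged to at most three later second stages in expectation.

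Counting only stages that begin before round $N$, we obtain
$$\mathbb E\min(T,N)\le\frac{(1+\eta)L'+O(1)}{1-3\eta}+o(1)\cdot\mathbb E\min(T,N).$$
Rearranging and letting $N\to\infty$ gives the bound. ∎

To pass to finite inputs, we use the relative deviation bound of Vapnik and Chervonenkis (see [4, Sec. 5.1]). If $P$ consists of $n$ independent points from $\mu$, then with probability at least $1-1/n$ every box $B$ satisfies
$$\big||P\cap B|-n\mu(B)\big|=O\big(\sqrt{n\mu(B)\ln n}+\ln n\big).\tag{2}$$

**Theorem 5.5 (Query lower bound).** *For every $\eta\in(0,1)$, there are a distribution $\mu$ and a box $Q$ with the following property. For all sufficiently large odd $s$ and all $n$, the expected cost of $Q$ on $n$ independent points from $\mu$ is $\Omega(n^{\beta+(1-\eta)\kappa})$. In particular, some fixed input has this expected cost over the samples alone.*

*Proof.* It suffices to obtain the exponent $\beta+(1-C_1\eta)\kappa$ for all small $\eta$, with an absolute constant $C_1$. Follow the random path in the actual tree, and let $Z$ be the depth of its leaf. A crossed leaf below $t$ transverse cuts is chosen with probability $2^{-t}$. By Jensen's inequality,
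$$\mathbb EX(H)\ge\mathbb E\,2^{\beta Z-1}\ge2^{\beta\,\mathbb EZ-1}.\tag{3}$$

We first bound the terms $\delta_k$ of Lem. 3.2. At a transverse cut, the coin gives $\delta_k=0$. At an $x$-cut, the path goes left exactly when $S$ exceeds some threshold $u^*$. Hence
$$\delta_k\ge\mathbb E\big[(2S-1)\,{\rm sign}(S-u^*)\big]-2/s\ge-2/s .$$

Call a sampled node *even* if it cuts $x$ and the fraction of its points to the left of $H$ is within $1/s$ of $1/2$. At an even node, $2F_k-1\ge|2S-1|-O(1/s)$, so $\delta_k\ge g-O(1/s)$. If the path has $K$ even nodes, Lem. 3.2 gives
$$\mathbb EZ\ge\log n-1+\frac{g\,\mathbb EK}{\ln2}-O\Big(\frac{\log n}s\Big).\tag{4}$$
If $s\ge\ln^2n$, then $n^\kappa=O(1)$, and (3) and (4) already prove the theorem. Assume from now on that $s<\ln^2n$, so $n$ is large.

We next count ties. Let $N=\lfloor(1-\eta)(\log n)/D\rfloor$, and let $K'$ be the number of the first $N$ rounds of the ideal process that start at a tie. The intervals from each of these ties to the next cover all $N$ rounds. Whether an interval is counted is known when it begins. Lem. 5.4 therefore gives
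$$\mathbb EK'\ge\frac N{(1+C_0\eta)L}.$$

We now couple the two paths. Along the actual path, reveal which input indices lie in each cell, which are sampled, and the coordinates of the sampled points. The points of the current cell that have never been sampled remain independent, with law $\mu$ conditioned on the cell.

Call a node *fresh* if it is sampled and draws $s$ distinct points that were never sampled before. Its cut then has exactly the ideal law. So the paths can be made to agree until the first node that is not fresh. Three events can prevent a tie in the first $N$ rounds from giving an even node.

- **An ideal cell in these rounds has mass below $n^{-1+\eta/2}$.** Each cut keeps a fraction at least $\min(S,1-S)$. By (S1) and (S2), the nonnegative variable $-\ln(2\min(S,1-S))$ has mean $O(1/\sqrt s)$. Since $2^{-DN}\ge n^{-1+\eta}$, Markov's inequality bounds the probability by $O(1/\sqrt s)$.
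- **Bound (2) fails.** This has probability at most $1/n$.
- **A node in these rounds has at least $n^{\eta/3}$ points and is not fresh.** At most $sDN$ points are sampled in these rounds, so this has probability $O(s^2N^2/n^{\eta/3})=n^{-\Omega(1)}$.

Outside these events, (2) shows that each cell has at least $n^{\eta/3}$ points, so the paths agree. At a tie, the two sides have equal mass. By (2), their point counts then differ by a relative amount $n^{-\Omega(1)}\le1/s$, and the node is even.

The three events have total probability $o(1/L)$. Hence $\mathbb EK\ge\mathbb EK'-o(N/L)$. Substituting into (4) and (3), and using $(\log n)/L=2\ln n/\ln s$, gives the exponent
$$\beta+\Big(\frac{1-\eta}{1+C_0\eta}-o(1)\Big)\frac{2\beta g}{D\ln s}-O(1/s).$$
By (1), this is at least $\beta+(1-C_1\eta)\kappa$. ∎

We can now combine the two bounds. Let $C_s(n)$ be the maximum, over inputs of size $n$, of the expected cost of the most expensive box.

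**Corollary 5.6 (Sample threshold).** *As $s\to\infty$ through odd values, uniformly in $n$,*
$$\ln C_s(n)=\Big(1-\frac1D+\frac{c_D+o(1)}{\sqrt s\,\ln s}\Big)\ln n+O(1).$$
*For odd $s=s(n)\to\infty$, we have $C_s(n)=O(n^{1-1/D})$ if and only if $s=\Omega((\log n/\log\log n)^2)$.*

*Proof.* Every cost is at most $2n$, so Thm. 4.2 also holds in expectation. Put $G=|\ln C_s(n)-(\beta+\kappa)\ln n|$. For each $\eta$, Theorems 4.2 and 5.5 give $G\le\eta\kappa\ln n+O(1)$ for large $s$.

The constant in this $O(1)$ does not depend on $\eta$. In Thm. 4.2 it comes from Lem. 3.1, the weights $\omega_k$ and Azuma's inequality. In Thm. 5.5 it comes from (3) and (4). In both proofs, $\eta$ affects only how large $s$ must be. This gives the first claim.

Consequently, $C_s(n)=O(n^\beta)$ holds exactly when $\sqrt s\ln s=\Omega(\ln n)$, which is the stated condition. ∎

For example, $s=\Theta(\log n)$ gives
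$$C_s(n)=n^{1-1/D}\exp\big(\Theta(\sqrt{\log n}/\log\log n)\big).$$
At the threshold $s=\Theta((\log n/\log\log n)^2)$, queries meet the classic bound, although by Thm. 3.3 the expected height is $\log n+\Theta(\log\log n)$.

## 6 Related Work

Bentley [2] introduced the kd-tree, and Lee and Wong [12] proved its worst-case range query bound. Sampled splitters appear in the distributed construction of Agarwal et al. [1], the write-efficient construction of Blelloch et al. [3], and the Pkd-tree [13]. The last two are the closest worst-case results. They bound the error of each cut separately and then bound queries through the height.

A second line of work assumes uniformly distributed data. Flajolet and Puech [11] found the partial match exponent for random splitters, which is $(\sqrt{17}-3)/2$ in the plane. Cunto, Lau and Flajolet [7] extended it to medians of $2t+1$ points. The value $\Theta(1/s)$ in Table 1 is the large-sample behavior of their exponent. Later work treats range search [6], the most expensive partial match query in the plane [5], and medians with random cutting dimensions [10]. Thm. 5.5 shows that, for large samples, the uniform exponent does not hold for all distributions.

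Several of our tools have earlier sources. Curien and Joseph [8] showed that the expected cost of a query at position $u$ in a random quadtree is asymptotically proportional to a power of $u(1-u)$. This suggested the form of our potential. Counting nodes through one random path is a standard device for branching processes. Devroye [9] determined the height for fixed sample sizes, and Thm. 3.3 is a routine version for growing $s$. The use of a 2-adic valuation to exclude geometric coincidences follows Monsky [14].

## 7 Conclusion

For cyclic kd-trees with a fresh sample of size $s\to\infty$ at each node, sampling adds $(c_D+o(1))/(\sqrt s\ln s)$ to the worst-case range query exponent. The classic bound therefore needs $\Theta((\log n/\log\log n)^2)$ samples per splitter. The loss comes from nodes that a query hyperplane splits evenly, and a fixed input can make such nodes recur at asymptotically the highest possible rate.

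Two questions remain open here. One is the exact worst-case exponent for a fixed sample size. The other is how the threshold changes when one sample serves several levels, as in the skeletons of [13].

## A Proof for Stability

*Proof of Lem. 5.2.* For a polynomial in $\theta_1,\theta_2$ with rational coefficients, let $\nu$ be the least 2-adic valuation of its coefficients. By algebraic independence and Gauss's lemma, $\nu$ extends to a valuation on $\mathbb Q(\theta_1,\theta_2)$. Thus $\nu(pq)=\nu(p)+\nu(q)$. Also $\nu(p+q)\ge\min(\nu(p),\nu(q))$, with equality when the two values differ.

The levels are distinct monomials in $\theta_1^{-1},\theta_2^{-1}$. For levels $z\ne z'$, we therefore have
$$\nu(z)=\nu(z\pm z')=0,\qquad \nu(2z)=1 .$$

Scale the starting interval $I$ to $[0,1]$, and do not rescale afterwards. The *breakpoints* of a cell are the two ends of $I$ and the steps of its profiles. If an $x$-cut leaves its side flat, regard the new step as lying at an end of $I$.

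The mass $M=\int_I(f_L+f_R)$ is a linear combination of the breakpoints. A step has coefficient $z_i-z_{i+1}$. An end of $I$ has coefficient $\pm\varphi$, where $\varphi$ is the value of $f_L+f_R$ next to it. Each cut of the exact process halves $M$. Each new breakpoint thus solves a linear equation and lies in $\mathbb Q(\theta_1,\theta_2)$.

We prove three claims by induction.

1. After an $x$-cut, every breakpoint has valuation at least that of the current mass.
2. A $y$-cut never passes through a step.
3. The step created by an $x$-cut differs from both ends of $I$ and from the step of the other side.

Initially $M=z+z'$ with $z\ne z'$, so $\nu(M)=0$. The first $x$-cut produces a mass of valuation $-1$. Its step therefore has valuation $-1$ and differs from $0$ and $1$. This starts the induction.

Suppose claim 1 holds with mass $M$, and let the next $y$-cut be at $t$. The chosen child satisfies
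$$M/2=\pm\varphi t+A,\qquad \nu(A)\ge\nu(M),\tag{5}$$
where $\varphi$ is the total density next to $t$ in that child. Hence $\nu(\varphi t)=\nu(M)-1$. Since $\nu(\varphi)\in\{0,1\}$, the valuation of $t$ is $\nu(M)-1$ or $\nu(M)-2$. So $t$ differs from every old breakpoint, which proves claim 2.

If $a=b$ at this point, the two profiles are identical. Their steps cannot coincide, by claim 3, so both are flat and the state is a tie.

Otherwise, the next $x$-cut is well defined and produces mass $M/4$. The coefficient of its new step has valuation $0$, and all other terms have valuation at least $\nu(M)-2$. The new step therefore has valuation at least $\nu(M)-2$, which proves claim 1.

Suppose claim 3 fails for this step. Then it equals $t$ or an old breakpoint, so
$$M/4=\pm\varphi't+A',\qquad \nu(A')\ge\nu(M).$$
Here $\varphi'$ is the new total density next to $t$, and the sign is the same as in (5). Subtracting twice this equation from (5) gives $\nu((\varphi-2\varphi')t)\ge\nu(M)$. Hence $\nu(\varphi-2\varphi')>\nu(\varphi)$. There are two cases.

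- If $\varphi=z+z'$ with $z\ne z'$, both valuations are $0$.
- If $\varphi=2z$, then $\varphi'=z+z''$ for some level $z''$, because an $x$-cut changes only one side. So $\varphi-2\varphi'=-2z''$, and both valuations are $1$.

Each case is a contradiction, which proves claim 3.

Finally, run the ideal process with the same coins, and let its quantiles tend to $1/2$. We show by induction over the cuts that its breakpoints converge to the exact ones, and that its profiles eventually take the same levels. At an $x$-cut, the exact state has $a\ne b$, so the same side is cut. By claim 3, the new average lies strictly inside a gap, and so the nearby ideal average lies in the same gap. At a $y$-cut, claim 2 shows that the chosen child keeps the same steps. When the exact process reaches its tie, the ideal profiles are therefore both flat at that same level. ∎
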